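# TEMPORAL-DIFFERENCE GUIDANCE WITHOUT LOCALIZATION OR CHAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal-difference (TD) guidance estimates the value function of a diffusion model by solving an empirical variational inequality over a convex class. Its main guarantee, due to Anonymous (2026), is a finite-sample oracle inequality in a Sobolev norm. The known proof passes through the backward Kolmogorov equation, a localized empirical-process theorem, and chaining. We give a proof that uses none of these. The covering hypothesis of the theorem forces the class to be finite-dimensional and to satisfy an inverse inequality. The estimation error is then at most a multiple of the norm of one random bilinear form, which a single union bound controls. The hypotheses and the rate are unchanged, and the constant becomes explicit.

## 1 INTRODUCTION

A pretrained diffusion model can be steered toward a class or a reward by adding the logarithmic gradient of a value function to its drift (Dhariwal & Nichol, 2021). An estimate of this function is useful only if its spatial gradient is also accurate. Anonymous (2026), cited below as TDG, proves that a TD estimator has this property. With $n$ trajectories observed at spacing $\Delta$ and a convex class with covering exponent $d$, the squared error in value and gradient is of the order of the squared approximation error plus $d/n+\Delta^2$ (TDG, Theorem 2).

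That proof takes the usual route to a fast rate. It restricts two empirical processes to a small ball, bounds them by chaining, solves for a critical radius, and rescales the estimator into the ball. Localization appears necessary because a uniform bound over the whole class ordinarily gives a squared error of order $n^{-1/2}$.

We show that a global bound suffices. The difference between the population and empirical problems is *linear* in the test function, and the relevant test function is the error $e$ itself. Hence $\|e\|_{\mathscr E}^2\lesssim\|\xi\|\,J(e)$, where $\|\cdot\|_{\mathscr E}$ is the Sobolev norm, $J$ is the covering norm, and $\xi$ is a random bilinear form. At its coarsest scale, the covering hypothesis says that $J(e)\lesssim\|e\|_{\mathscr E}$, so one power of the error cancels. At its finest scales, it says that $\xi$ acts on spaces of dimension at most $d+2$. The paper contributes the following.

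- **Statistical bound.** We prove TDG's main theorem at full strength from a scalar tail bound and one union bound (Theorem 2).
- **Population bound.** We obtain the variational equation of the target directly from Dynkin's formula for the noising process, with no appeal to parabolic regularity (Lemma 1 and Theorem 1).
- **General classes.** The same estimates recover TDG's nonparametric bound from a single empirical process (Theorem 3 in Appendix C). The main proof does not use this extension.

### 1.1 Related work

The only earlier proof we know is that of TDG. We retain its continuity and coercivity estimates and its Itô calculation for a fixed pair of functions, and we prove them in full. Mou (2025a; 2026) and Suchkov (2026) obtain gradient guarantees for other estimators through localized complexities. Mou & Zhu (2024), Mou (2025b), and Appendix C of TDG assume inverse inequalities on a linear space, whereas we deduce one from the covering hypothesis on a convex class. The remaining tools are classical. Bertsekas (2011) treats TD methods as variational inequalities. Our comparison of solutions follows Céa (1964) and the first lemma of Strang (1972); related perturbation bounds appear in Banz et al. (2024) for finite elements, Cherukuri (2022) for sample averages, and Pires & Szepesvári (2012) for linear TD estimation. The splitting of the two generators comes from Nelson (1967), and the volume and net arguments are textbook material (Vershynin, 2018, Chapter 4).

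## 2 Problem setup

We work in the setting of TDG. The noising process $dX_s=\mu_s(X_s)\,ds+G_s^{1/2}dB_s$ runs in $\mathbb R^m$ for $0\le s\le T$, starting from the data law. Its reversal $Z_t:=X_{T-t}$ has law $\nu_t$ and density $\rho_t$, and solves

$$dZ_t=b_t(Z_t)\,dt+a_t^{1/2}d\overline B_t,\qquad a_t:=G_{T-t},\qquad b_t:=-\mu_{T-t}+a_t\nabla\log\rho_t. \tag{1}$$

Each path comes with an observation $Q\ge0$ of positive mean and finite variance. Put $q(x):=\mathbb E[Q\mid Z_T=x]$ and fix a discount $\lambda>0$. The function to be estimated is

$$u_t^*(x):=e^{-\lambda(T-t)}\,\mathbb E[q(Z_T)\mid Z_t=x]. \tag{2}$$

The discounted generators in the sampling and noising directions are

$$\begin{aligned}R^+h&:=\partial_th+b_t\cdot\nabla h+\tfrac12\operatorname{Tr}(a_t\nabla^2h)-\lambda h,\\ R^-h&:=-\partial_th+\mu_{T-t}\cdot\nabla h+\tfrac12\operatorname{Tr}(a_t\nabla^2h)-\lambda h.\end{aligned} \tag{3}$$

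## 3 The oracle inequality

This section states the population bound and then the statistical bound. Assumptions 1–2 and Theorems 1–2 are numbered as in TDG.

**Function spaces.** Write $\langle h,g\rangle_t:=\mathbb E[h_t(Z_t)\cdot g_t(Z_t)]$, with norm $\|\cdot\|_t$, and $\langle h,g\rangle:=\int_0^T\langle h,g\rangle_t\,dt$. Set

$$\begin{aligned}\|h\|_{\mathscr E}^2&:=\|h\|_0^2+\|h\|_T^2+\langle h,h\rangle+\langle\nabla h,\nabla h\rangle,\\ \|h\|_{\mathscr V}^2&:=\|h\|_{\mathscr E}^2+\int_0^T\Big(\|\partial_th\|_t^2+\|h_t\|_{L^4(\nu_t)}^2+\|\nabla h_t\|_{L^4(\nu_t)}^2\Big)dt.\end{aligned}$$

Let $\mathscr C$ consist of the smooth functions with compact spatial support, and let $\mathscr V$ be its closure in $\|\cdot\|_{\mathscr V}$. TDG denotes this space by $\mathscr V^{(4)}$.

**Assumption 1** (Diffusion and class).

*(i) The diffusion (1) does not explode, and $\rho$ is positive and regular. For all $t$ we have $\kappa I\preceq a_t\preceq\Lambda I$, where $0<\kappa\le\Lambda<\infty$. The velocity $w_t:=b_t-\frac12a_t\nabla\log\rho_t$ has $M_4:=\sup_t\|w_t\|_{L^4(\nu_t)}<\infty$.*

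*(ii) We have $u^*\in\mathscr V$, and $\mathcal F$ is a nonempty, bounded, closed, convex subset of $\mathscr V$.*

The only regularity of the density that we use is continuity of $\rho$ and $\nabla\rho$ on $[0,T]\times\mathbb R^m$.

**Population problem.** Fix $\beta>1/2$. For $h\in\mathscr C$ and $g\in\mathscr V$, put

$$\mathfrak B(h,g):=\beta\langle h,g\rangle_T-\langle R^+h,g\rangle,\qquad \mathfrak l(g):=\beta\,\mathbb E[Qg_T(Z_T)]. \tag{4}$$

The form extends continuously to $h\in\mathscr V$ (Lemma 1). Two constants govern it:

$$\alpha:=\min\{\tfrac12,\ \beta-\tfrac12,\ \lambda,\ \tfrac\kappa2\},\qquad C_D:=1+\beta+\lambda+\tfrac\Lambda2+M_4.$$

**Theorem 1** (Population bound). *Under Assumption 1, exactly one $\bar u\in\mathcal F$ satisfies*

$$\mathfrak B(\bar u,v-\bar u)\ge\mathfrak l(v-\bar u)\qquad\text{for all }v\in\mathcal F. \tag{5}$$

*With $a_{\rm app}:=\inf_{v\in\mathcal F}\|v-u^*\|_{\mathscr V}$, it obeys*

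$$\|\bar u-u^*\|_{\mathscr E}\le(1+C_D/\alpha)\,a_{\rm app}. \tag{6}$$

Appendix A contains the proof.

### 3.1 Statistical error for a parametric class

Let $\Delta=T/K$, $t_k=k\Delta$, and $\gamma=e^{-\lambda\Delta}$. The data are $n$ independent copies of $W=(Z_{t_0},\dots,Z_{t_K},Q)$, and $P_n$ denotes the average over them. Define

$$\begin{aligned}b_W(h,g)&:=\sum_{k=0}^{K-1}\{h_{t_k}(Z_{t_k})-\gamma h_{t_{k+1}}(Z_{t_{k+1}})\}\,g_{t_k}(Z_{t_k})+\beta h_T(Z_T)g_T(Z_T),\\ \ell_W(g)&:=\beta Qg_T(Z_T).\end{aligned}$$

An *empirical solution* is any $\widehat u\in\mathcal F$ such that

$$P_nb_W(\widehat u,v-\widehat u)\ge P_n\ell_W(v-\widehat u)\qquad\text{for all }v\in\mathcal F. \tag{7}$$

The size of the class is measured in the following norm, with suprema over $[0,T]\times\mathbb R^m$:

$$J(h):=\beta\|h\|_\infty+\sqrt T\|a^{1/2}\nabla h\|_\infty+T\|R^+h\|_\infty+\|R^-h\|_\infty. \tag{8}$$

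**Assumption 2** (Boundedness).

*(i) Almost surely, $Q\le Q_{\max}<\infty$.*

*(ii) The class $\mathcal F$ consists of $C^{1,2}$ functions. It is compact for $\|\cdot\|_\infty$, and it is bounded and separable for $J$.*

Set

$$L:=\sup_{u\in\mathcal F}J(u)+\beta Q_{\max},\qquad\mathcal D(r):=\{g\in\mathcal F-\bar u:\|g\|_{\mathscr E}\le r\}.$$

Let $N(S,J,\epsilon)$ be the least number of $J$-balls of radius $\epsilon$, with centers in $S$, that cover $S$.

**Theorem 2** (Oracle inequality). *Let Assumptions 1 and 2 hold, and let $A,d\ge1$ satisfy*

$$N(r^{-1}\mathcal D(r),J,\epsilon)\le\max\{1,(A/\epsilon)^d\}\qquad\text{for all }r,\epsilon>0. \tag{9}$$

*Fix any $n,K\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all empirical solutions satisfy*

$$\|\widehat u-u^*\|_{\mathscr E}\le\Big(1+\frac{C_D}{\alpha}\Big)a_{\rm app}+\frac{2AL}{\alpha}\left(\Delta+8\sqrt{\frac{9d+\log(1/\delta)}{n}}\right). \tag{10}$$

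*In particular, with $C:=3\max\{1+C_D/\alpha,\ 48AL/\alpha\}^2$,*

$$\|\widehat u-u^*\|_{\mathscr E}^2\le C\left\{a_{\rm app}^2+\frac{d+\log(4/\delta)}{n}+\Delta^2\right\}. \tag{11}$$

Appendix B contains the proof. Inequality (11) is the conclusion of TDG's Theorem 2, and $C$ depends on the same six quantities. There is no lower bound on $n$ and no smallness condition on $\Delta$.

### 3.2 Comparison with the original proof

Table 1 lists the steps that change. The only concentration tools behind Theorem 2 are Hoeffding's lemma, the exponential martingale, and the Chernoff bound.

| Step | TDG | This paper |
|---|---|---|
| Equation for $u^*$ | Smoothed terminal data, classical backward equation, distributional limit, time cutoffs (its Lemma 1) | Dynkin's formula, which the grid bias requires anyway |
| Comparing $\widehat u$ with $\bar u$ | Four error terms, rescaled to a critical radius (its Lemma 7 and Theorem 4) | One error term, no radius |
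| Uniform deviation | Increment bounds and chaining for two local processes (its Lemma 6) | One union bound for one bilinear form |
| Use of (9) | Entropy integral and critical inequality (its Appendix B.5) | Dimension count and inverse inequality |

Table 1: Steps of the original proof and their replacements.

## 4 Conclusion

Under the parametric hypothesis, TD guidance is a finite-dimensional perturbation of a coercive variational inequality, and its error is controlled by the norm of the perturbation. This gives the oracle inequality without localization or chaining.

The limits of the original theorem persist. It concerns convex classes and exact trajectories, and the constant $A$ may grow as the class is enlarged. For classes of arbitrary entropy, Appendix C still uses Dudley's inequality, whose integral is part of the statement there.

## Reproducibility Statement

Section 3 lists all hypotheses. Appendices A and B form the complete proof of Theorem 2 and invoke no result of TDG.

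## AI Use Statement

An AI system produced the arguments and the text. They have not been refereed or formally verified.

## References

Anonymous. Temporal-difference guidance for diffusion models. Submitted to ICLR 2027, 2026.

Lothar Banz, Miriam Schönauer, and Andreas Schröder. Error estimates for perturbed variational inequalities of the first kind, 2024. arXiv:2410.22052.

Dimitri P. Bertsekas. Temporal difference methods for general projected equations. *IEEE Transactions on Automatic Control*, 56(9):2128–2139, 2011.

Jean Céa. Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier*, 14(2):345–444, 1964.

Ashish Cherukuri. Sample average approximation of conditional value-at-risk based variational inequalities, 2022. arXiv:2208.11403.

Prafulla Dhariwal and Alexander Nichol. Diffusion models beat GANs on image synthesis. In *Advances in Neural Information Processing Systems*, volume 34, pp. 8780–8794, 2021.

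Ky Fan. A minimax inequality and applications. In *Inequalities III*, pp. 103–113. Academic Press, 1972.

Wenlong Mou. Is RL fine-tuning harder than regression? A PDE learning approach for diffusion models, 2025a. arXiv:2509.02528.

Wenlong Mou. Statistical guarantees for continuous-time policy evaluation: Blessing of ellipticity and new tradeoffs, 2025b. arXiv:2502.04297.

Wenlong Mou. Continuous-time reinforcement learning: Ellipticity enables model-free value function approximation, 2026. arXiv:2602.06930.

Wenlong Mou and Yuhua Zhu. On Bellman equations for continuous-time policy evaluation I: Discretization and approximation, 2024. arXiv:2407.05966.

Edward Nelson. *Dynamical Theories of Brownian Motion*. Princeton University Press, 1967.

Bernardo Ávila Pires and Csaba Szepesvári. Statistical linear estimation with penalized estimators: An application to reinforcement learning. In *International Conference on Machine Learning*, 2012. arXiv:1206.6444.

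Gilbert Strang. Variational crimes in the finite element method. In *The Mathematical Foundations of the Finite Element Method with Applications to Partial Differential Equations*, pp. 689–710. Academic Press, 1972.

Denis Suchkov. WEIRDO: Weak residual regularized Doob's h-transform diffusion alignment, 2026. arXiv:2609.39531.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.

## A THE POPULATION PROBLEM

Here we prove Theorem 1, starting from two formulas for the generators. Let $D:=\partial_t+w_t\cdot\nabla$. The drifts $b_t$ and $\mu_{T-t}$ equal $\frac12a_t\nabla\log\rho_t\pm w_t$, so

$$R^\pm h=\pm Dh+\frac1{2\rho}\nabla\cdot(\rho\,a\nabla h)-\lambda h. \tag{12}$$

Call $h\in\mathscr V\cap C^{1,2}$ *admissible* if $h$ and $\nabla h$ are bounded and $\langle R^\pm h,R^\pm h\rangle<\infty$. Elements of $\mathscr C$ are admissible, because $\nabla\log\rho$ is locally bounded and $M_4<\infty$. Under Assumption 2, so are the elements of $\operatorname{span}\mathcal F$.

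For admissible $g$ and $t\le s$, apply Itô's formula along the noising process $X$ from time $T-s$ to time $T-t$. The stochastic integral has a bounded integrand, so its mean given $X_{T-s}=Z_s$ is zero. This gives Dynkin's formula:

$$\mathbb E\big[e^{-\lambda(s-t)}g_t(Z_t)-g_s(Z_s)\,\big|\,Z_s\big]=\mathbb E\Big[\int_t^se^{-\lambda(s-r)}R^-g_r(Z_r)\,dr\,\Big|\,Z_s\Big]. \tag{13}$$

**Lemma 1** (The TD form). *Under Assumption 1, $\mathfrak B$ extends continuously to $\mathscr V\times\mathscr V$, and (4) remains valid for admissible $h$. For all $h,g\in\mathscr V$,*

$$|\mathfrak B(h,g)|\le C_D\|h\|_{\mathscr V}\|g\|_{\mathscr E},\qquad\mathfrak B(h,h)\ge\alpha\|h\|_{\mathscr E}^2,\qquad\mathfrak B(u^*,g)=\mathfrak l(g).$$

The lemma is proved in Appendix A.1. We first deduce Theorem 1.

Existence follows from the inequality of Fan (1972). *Let $S$ be a nonempty compact convex set in a Hausdorff topological vector space. If $\phi:S\times S\to\mathbb R$ is lower semicontinuous in its first argument, concave in its second, and zero on the diagonal, then some $u\in S$ has $\phi(u,\cdot)\le0$.*

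The space $\mathscr V$ embeds as a closed subspace of a product of $L^2$ and $L^2_tL^4_x$ spaces. It is therefore reflexive, and $\mathcal F$ is weakly compact. The function $\phi(u,v)=\mathfrak B(u,u-v)-\mathfrak l(u-v)$ is affine in $v$. In $u$ it is continuous and convex, hence weakly lower semicontinuous. Thus (5) has a solution $\bar u$.

Coercivity and (5) now give

$$\alpha\|u-\bar u\|_{\mathscr E}^2\le\mathfrak B(u,u-\bar u)-\mathfrak l(u-\bar u)\qquad\text{for all }u\in\mathcal F. \tag{14}$$

If $u$ also solves (5), the right side is nonpositive, so $u=\bar u$. For general $u\in\mathcal F$, the right side equals $\mathfrak B(u-u^*,u-\bar u)$, whence $\|u-\bar u\|_{\mathscr E}\le(C_D/\alpha)\|u-u^*\|_{\mathscr V}$. The triangle inequality and an infimum over $u$ yield (6). ∎

### A.1 Proof of Lemma 1

**Continuity.** Put $\mathfrak S(h,g):=\frac12\langle a\nabla h,\nabla g\rangle+\lambda\langle h,g\rangle$. By Hölder's inequality,

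$$|\mathfrak S(h,g)|\le(\lambda+\tfrac\Lambda2)\|h\|_{\mathscr E}\|g\|_{\mathscr E},\qquad|\langle Dh,g\rangle|\le(1+M_4)\|h\|_{\mathscr V}\|g\|_{\mathscr E}. \tag{15}$$

For admissible $h$ and $g\in\mathscr C$, integrating (12) by parts in space gives

$$\langle R^\pm h,g\rangle=\pm\langle Dh,g\rangle-\mathfrak S(h,g). \tag{16}$$

Both sides are continuous in $g$, so (16) holds for all $g\in\mathscr V$. For admissible $h$, the expression in (4) therefore equals

$$\mathfrak B(h,g)=\beta\langle h,g\rangle_T+\mathfrak S(h,g)-\langle Dh,g\rangle. \tag{17}$$

By (15), this formula defines the continuous extension and satisfies the bound with constant $C_D$.

**Coercivity.** For $\varphi\in\mathscr C$, Itô's formula gives $\mathbb E\varphi_T(Z_T)-\mathbb E\varphi_0(Z_0)=\langle D\varphi,1\rangle$, since the divergence term in (12) has mean zero. Take $\varphi=hg$ with $h,g\in\mathscr C$ and extend by density using (15):

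$$\langle Dh,g\rangle+\langle Dg,h\rangle=\langle h,g\rangle_T-\langle h,g\rangle_0\qquad\text{for all }h,g\in\mathscr V. \tag{18}$$

Setting $g=h$ in (17) and (18) yields

$$\mathfrak B(h,h)=\tfrac12\|h\|_0^2+(\beta-\tfrac12)\|h\|_T^2+\mathfrak S(h,h)\ge\alpha\|h\|_{\mathscr E}^2.$$

**Equation for the target.** Let $g\in\mathscr C$. Multiply (13) at $(t,s)=(0,T)$ by $q(Z_T)$ and take expectations. By the definition (2) of $u^*$,

$$\langle u^*,g\rangle_0-\langle u^*,g\rangle_T=\langle R^-g,u^*\rangle.$$

By (18), the left side is $-\langle Dg,u^*\rangle-\langle Du^*,g\rangle$. By (16), the right side is $-\langle Dg,u^*\rangle-\mathfrak S(u^*,g)$. Hence $\langle Du^*,g\rangle=\mathfrak S(u^*,g)$, and (17) gives $\mathfrak B(u^*,g)=\beta\langle q,g\rangle_T=\mathfrak l(g)$. Density extends this to $g\in\mathscr V$. ∎

## B PROOF OF THE ORACLE INEQUALITY

The proof of Theorem 2 rests on two lemmas. The first extracts all that we need from the covering hypothesis.

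**Lemma 2** (Dimension and inverse inequality). *Under the hypotheses of Theorem 2, the space $\mathcal G:=\operatorname{span}(\mathcal F-\bar u)$ has dimension at most $d$, and*

$$J(g)\le2A\|g\|_{\mathscr E}\qquad\text{for all }g\in\mathcal F-\bar u. \tag{19}$$

The proof is in Appendix B.1. Inequality (19) is not asserted on all of $\mathcal G$, which is why the nets below are taken in the norm $J$.

To treat $b_W$ and $\ell_W$ together, let $\mathcal Y:=(\operatorname{span}\mathcal F)\times\mathbb R$, with norm $|(h,c)|:=J(h)+\beta Q_{\max}|c|$. Define bilinear forms on $\mathcal Y\times\mathcal G$ by

$$\xi_W\big((h,c),g\big):=\{\mathfrak B(h,g)-c\,\mathfrak l(g)\}-\{b_W(h,g)-c\,\ell_W(g)\},\qquad\xi:=P_n\xi_W.$$

The second lemma concerns one trajectory and one pair of arguments.

**Lemma 3** (Bias and fluctuation). *Under Assumptions 1 and 2, let $y\in\mathcal Y$ and $g\in\mathcal G$ satisfy $|y|\le1$ and $J(g)\le1$. Then $\zeta:=\xi_W(y,g)$ obeys*

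$$|\mathbb E\zeta|\le\Delta/2,\qquad\mathbb Ee^{\theta(\zeta-\mathbb E\zeta)}\le e^{4\theta^2}\quad\text{for all }\theta\in\mathbb R.$$

The proof is in Appendix B.2. With both lemmas in hand, we turn to Theorem 2.

Let $\|\xi\|:=\sup\{\xi(y,g):|y|\le1,\ J(g)\le1\}$, which is finite because both spaces are finite-dimensional. Let $\widehat u$ be any empirical solution and put $e:=\widehat u-\bar u$. Taking $v=\bar u$ in (7) gives $P_n\{b_W(\widehat u,e)-\ell_W(e)\}\le0$. Subtract this quantity from the right side of (14) at $u=\widehat u$, and then use (19):

$$\alpha\|e\|_{\mathscr E}^2\le\xi\big((\widehat u,1),e\big)\le L\|\xi\|\,J(e)\le2AL\|\xi\|\,\|e\|_{\mathscr E}. \tag{20}$$

Thus $\|e\|_{\mathscr E}\le(2AL/\alpha)\|\xi\|$, and it remains to bound $\|\xi\|$.

The unit ball of a $k$-dimensional normed space has a $\frac14$-net of at most $9^k$ points. Indeed, the balls of radius $\frac18$ around a maximal $\frac14$-separated subset are disjoint and lie in the ball of radius $\frac98$. Fix such nets for $\mathcal Y$ and $\mathcal G$, whose dimensions are at most $d+2$ and $d$. They give at most $9^{2d+2}\le e^{9d}$ pairs $(y',g')$.

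Put $x:=4\sqrt{(9d+\log(1/\delta))/n}$. For each pair, Lemma 3, independence, and the Chernoff bound give

$$\Pr\{\xi(y',g')>\Delta/2+x\}\le e^{-nx^2/16}=\delta e^{-9d}.$$

With probability at least $1-\delta$, none of these events occurs. In that case, take any $y,g$ in the unit balls and their nearest net points $y',g'$. Then

$$\xi(y,g)=\xi(y',g')+\xi(y-y',g)+\xi(y',g-g')\le\Delta/2+x+\tfrac12\|\xi\|.$$

Hence $\|\xi\|\le\Delta+2x$. Together with (20) and (6), this proves (10) for all empirical solutions at once. Squaring gives (11). ∎

### B.1 Proof of Lemma 2

Let $g\in\mathcal F-\bar u$ and $r>\|g\|_{\mathscr E}$. Both $0$ and $g/r$ belong to $r^{-1}\mathcal D(r)$. By (9) at $\epsilon=A$, this set lies in a single ball of radius $A$. Thus $J(g)\le2Ar$, and letting $r\downarrow\|g\|_{\mathscr E}$ proves (19).

Next, let $g_1,\dots,g_k\in\mathcal F-\bar u$ be linearly independent, and take $r>\max_i\|g_i\|_{\mathscr E}$. By convexity, $r^{-1}\mathcal D(r)$ contains the simplex $\Sigma$ with vertices $0,g_1/r,\dots,g_k/r$. Normalize volume on the span of the $g_i$ so that its unit $J$-ball has volume one. Any ball of radius $\epsilon$ meets this span in a set of diameter at most $2\epsilon$, and hence of volume at most $(2\epsilon)^k$. By (9),

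$$0<\operatorname{vol}(\Sigma)\le(A/\epsilon)^d(2\epsilon)^k\qquad\text{for all }0<\epsilon\le A.$$

Letting $\epsilon\downarrow0$ forces $k\le d$. ∎

### B.2 Proof of Lemma 3

This calculation follows TDG (Appendices B.2–B.3). Write $y=(h,c)$, and set $\widetilde g_s:=e^{-\lambda(s-t_k)}g_{t_k}(Z_{t_k})$ for $t_k<s\le t_{k+1}$. This process is predictable, and $|\widetilde g_s|\le\|g\|_\infty\le1/\beta<2$. Itô's formula for $e^{-\lambda(s-t_k)}h_s(Z_s)$ on each grid interval gives $b_W(h,g)-c\,\ell_W(g)=U-M$, where

$$\begin{aligned}U&:=\beta\{h_T(Z_T)-cQ\}g_T(Z_T)-\int_0^T\widetilde g_s\,R^+h_s(Z_s)\,ds,\\ M&:=\int_0^T\widetilde g_s\,a_s^{1/2}\nabla h_s(Z_s)\cdot d\overline B_s.\end{aligned}$$

**Bias.** Since $\mathbb EM=0$ and (4) holds for $h$,

$$\mathbb E\zeta=\int_0^T\mathbb E\big[R^+h_s(Z_s)\{\widetilde g_s-g_s(Z_s)\}\big]\,ds.$$

Condition on $Z_s$ and apply (13) with $t=t_k$. The integrand has absolute value at most $(s-t_k)\|R^+h\|_\infty\|R^-g\|_\infty$. Therefore $|\mathbb E\zeta|\le\frac\Delta2\,T\|R^+h\|_\infty\|R^-g\|_\infty\le\Delta/2$.

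**Fluctuation.** Put $p:=\sqrt T\|a^{1/2}\nabla h\|_\infty\in[0,1]$. The quadratic variation of $M$ is at most $4p^2$, and $|y|\le1$ gives $|U|\le2(1-p)$. Apply Cauchy–Schwarz, then Hoeffding's lemma to $U$ and the exponential martingale to $M$:

$$\mathbb Ee^{\theta(\zeta-\mathbb E\zeta)}\le\big(\mathbb Ee^{-2\theta(U-\mathbb EU)}\big)^{1/2}\big(\mathbb Ee^{2\theta M}\big)^{1/2}\le e^{4\theta^2(1-p)^2+4\theta^2p^2}\le e^{4\theta^2}.$$

This proves the lemma. ∎

## C CLASSES OF ARBITRARY ENTROPY

TDG derives its main theorem from a general localized bound, its Theorem 4. The proof above bypasses that bound, but Lemmas 1 and 3 also recover it. Let $\omega(r):=\operatorname{diam}_J\mathcal D(r)$ and

$$\Psi(r):=\frac1{\sqrt n}\left\{\int_0^{\omega(r)}\sqrt{\log N(\mathcal D(r),J,\epsilon)}\,d\epsilon+\omega(r)\sqrt{\log(4/\delta)}\right\}.$$

**Theorem 3** (General convex classes). *Under Assumptions 1 and 2, an empirical solution exists for every sample. Moreover, there is a universal $c_0>0$ with the following property. If a deterministic $r>0$ satisfies $\Psi(r)+\Delta\,\omega(r)\le c_0\alpha r^2/L$, then with probability at least $1-\delta$ all empirical solutions obey*

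$$\|\widehat u-u^*\|_{\mathscr E}\le(1+C_D/\alpha)\,a_{\rm app}+r.$$

We use Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6). *If a separable centered process on a metric space $(S,\varrho)$ has sub-Gaussian increments $\|Y_g-Y_{g'}\|_{\psi_2}\le\sigma\varrho(g,g')$, then for a universal $C_1$ and every $x\ge0$, with probability at least $1-2e^{-x^2}$,*

$$\sup_{g,g'\in S}|Y_g-Y_{g'}|\le C_1\sigma\left\{\int_0^\infty\sqrt{\log N(S,\varrho,\epsilon)}\,d\epsilon+x\operatorname{diam}S\right\}.$$

*Proof of Theorem 3.* For existence, apply Fan's inequality to $\phi(u,v)=P_n\{b_W(u,u-v)-\ell_W(u-v)\}$ on $\mathcal F$ with the uniform norm.

For $g\in\mathcal D(r)$, put $\Gamma(g):=\xi((\bar u+g,1),g)$. This process and its mean are $J$-continuous on a separable set, $\Gamma(0)=0$, and

$$\Gamma(g)-\Gamma(g')=\xi\big((\bar u+g,1),g-g'\big)+\xi\big((g-g',0),g'\big).$$

Here $|(\bar u+g,1)|\le L$ and $J(g')\le2L$. By Lemma 3, homogeneity, and independence, the centered increments have $\psi_2$-norm at most a universal multiple of $LJ(g-g')/\sqrt n$. The same lemma gives $|\mathbb E\Gamma(g)|\le L\Delta\,\omega(r)/2$. Apply Dudley's inequality with $x=\sqrt{\log(4/\delta)}$. For a universal $C_2$ and $c_0:=1/(2C_2)$, we obtain, with probability at least $1-\delta$,

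$$\sup_{g\in\mathcal D(r)}\Gamma(g)\le C_2L\{\Psi(r)+\Delta\,\omega(r)\}<\alpha r^2. \tag{21}$$

Suppose that on this event some empirical solution has error $e=\widehat u-\bar u$ with $\|e\|_{\mathscr E}>r$. Put $s:=r/\|e\|_{\mathscr E}<1$ and $g:=se\in\mathcal D(r)$. With $e_k:=e_{t_k}(Z_{t_k})$, we have $(e_k-\gamma e_{k+1})e_k\ge\frac12(e_k^2-e_{k+1}^2)$. Summing and using $\beta>1/2$ shows that $b_W(e,e)\ge0$. Hence

$$P_n\{b_W(\bar u+g,g)-\ell_W(g)\}=sP_n\{b_W(\widehat u,e)-\ell_W(e)\}-s(1-s)P_nb_W(e,e)\le0.$$

Now (14) at $u=\bar u+g$ gives $\Gamma(g)\ge\alpha r^2$, contradicting (21). Therefore $\|\widehat u-\bar u\|_{\mathscr E}\le r$, and (6) finishes the proof. ∎
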